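# The Regret Exponent of Forest-Based Online Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Lin, Xie and Lui gave the first regret bound for a bandit algorithm that estimates rewards with a random forest. Their hypotheses leave the splitting rule almost free: splits must be roughly balanced, and every coordinate must have some chance of being chosen. We determine how much these hypotheses can deliver. For two actions and rewards of bounded variance, the best worst-case regret over polynomial tunings is $T^{1-\gamma/(1+3\gamma)+o(1)}$, where $\gamma$ is the root of an explicit equation. The earlier bound has the same form, with $\gamma$ replaced by a number more than five times smaller. Under the original third-moment assumption, we place the optimal saving in the exponent between $\gamma/(1+3\gamma)$ and $\gamma/(1+2.5\gamma)$. The lower bounds use honest forests that are retrained in every round on the data produced by their own decisions.

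## 1 Introduction

A decision maker who trains a random forest on its own feedback must choose an exploration rate, a subsample size and a leaf size. Ye et al. [1] analyzed one such choice for their *$\epsilon$-decreasing multi-action forest* (Fst). Their Theorem 7 states a regret of $T^{1-A/(2+3A)+o(1)}$, where

$$A=p\,\frac{\log(1/(1-\alpha))}{\log(1/\alpha)} .$$

Here each split leaves a fraction at least $\alpha$ of the samples on either side, and each coordinate is chosen with probability at least $p$. This bound is barely sublinear. *Is that due to the analysis, the tuning, or the forest?*

**Example 1.** Users have two features, the splitting coordinate is uniform ($p=1/2$), and $\alpha=0.2$. The bound of [1] is about $T^{0.969}$. We show that another tuning guarantees about $T^{0.837}$. If rewards are only known to have bounded variance, no tuning guarantees more. With the bounded third moments assumed in [1], no tuning beats about $T^{0.823}$.

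**Table 1.** The saving $\rho$ in a regret of $T^{1-\rho}$, for $\alpha=0.2$ and $p=1/d$.

| Dimension $d$ | Bound of [1] | This paper (optimal for bounded variance) | Ceiling for bounded third moment | Best algorithm of any kind |
|---|---|---|---|---|
| 2 | 0.031 | **0.163** | 0.177 | 0.250 |
| 5 | 0.013 | **0.079** | 0.082 | 0.143 |
| 10 | 0.007 | **0.043** | 0.044 | 0.083 |

The contributions are as follows.

- **An improved upper bound.** We find the exponent $\gamma$ at which the leaf of a *random* user shrinks, and turn it into a regret bound for every admissible splitting rule. The proof needs neither honesty nor independent training data.
- **Lower bounds for every tuning.** When leaves are large, a small minority of elongated leaves can keep a better action from ever being the greedy choice. When leaves are small, the forest overlooks rare losses however long it plays the action that causes them.
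- **The optimal exponent.** The bounds coincide for bounded variance. For lighter tails they leave a gap of order $\gamma^2$ in the exponent, which we do not close.

## 2 Model & Problem Formulation

### 2.1 Model of the Online Environment

There are $K\ge2$ actions, and contexts are uniform on $[0,1]^d$ with $d\ge2$. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. In round $t$ the decision maker sees $X_t$, chooses $A_t$, and observes $Y_t(A_t)$. Write $\mu_a(x)=\mathbb E[Y_t(a)\mid X_t=x]$. The regret is

$$R(T)=\mathbb E\sum_{t\le T}\big(\max_a\mu_a(X_t)-\mu_{A_t}(X_t)\big).$$

For $q\in[2,\infty]$, the class $\mathcal P_q$ consists of the instances in which each $\mu_a$ is 1-Lipschitz, $|\mu_a|\le1$, and $\mathbb E[|Y(a)-\mu_a(X)|^q\mid X]\le1$. For $q=\infty$ the last condition means that the noise is bounded by 1. The moment assumption of [1] corresponds to $q=3$. As in its Theorem 7, there are no logged data.

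### 2.2 Model of the Forest

A *tuning* $\tau$ specifies an exploration rate, a subsample size and a leaf size,

$$\epsilon_t=t^{-r},\qquad s_t=\min\{t-1,\lceil t^\beta\rceil\},\qquad m_t=\lceil m_0t^\nu\rceil ,$$

and clipping levels $b_t\in[1,\infty]$. We require $m_0>0$, $\nu\ge0$, $\beta\le1$ and

$$0<r<u<1,\qquad\text{where } u\triangleq\beta-\nu .$$

The inequality $r<u$ says that exploration supplies enough samples to fill many leaves. The inequality $u<1$ excludes trees that have both the full sample and bounded leaves. The tuning of [1] is $\nu=0$, $b_t=\infty$, $r=A/(2+3A)$ and $\beta=1-2r$.

Fix $\alpha\in(0,1/2)$ and $p\in(0,1/d]$. In round $t$, a tree is grown by axis-parallel cuts on a uniformly random set $S$ of $s_t$ earlier rounds. A cut is *admissible* if each child receives at least a fraction $\alpha$ of the node's samples and at least $m_t$ samples of every action.

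**Definition 1 (Splitting rule).** A splitting rule may depend on the round, the past data and auxiliary randomness, subject to three conditions.

1. Every cut is admissible.
2. A node remains a leaf only if some coordinate has no admissible cut.
3. When a node is cut, each coordinate has probability at least $p$, given the data, $S$ and the cuts of the node's ancestors.

A rule is *honest* if it does not read the rewards.

The trees of [1] satisfy Definition 1. That paper requires every leaf to hold fewer than $2m_t-1$ samples of some action, which implies condition 2. We use the weaker condition because a larger node need not have an admissible cut. Our lower bounds hold however such nodes are completed.

For action $a$, a tree predicts the mean reward of $a$ in the leaf containing $x$, after clipping rewards to $[-b_t,b_t]$. If $S$ has fewer than $m_t$ samples of some action, the tree predicts 0 for all actions. The forest prediction $\hat\mu_a(x)$ is the average over $S$ and the auxiliary randomness, as in [2, Definition 1].

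For each action $a$, round $t$ is *forced* to $a$ with probability $\epsilon_t/K$, independently of everything else. Otherwise Fst plays the *greedy* action $\arg\max_a\hat\mu_a(X_t)$, with ties going to the smallest index.

### 2.3 The Tuning Problem

Let $W_q(T,\tau)$ be the supremum of $R(T)$ over splitting rules and instances in $\mathcal P_q$. This is the best uniform guarantee that follows from the hypotheses alone. For $K=2$, define

$$\rho_q^*\triangleq\sup\{\rho:\ W_q(T,\tau)=O(T^{1-\rho})\text{ for some tuning }\tau\}.$$

We ask: *(1) What is $\rho^*_q$? (2) Which tuning attains it? (3) How do the other tunings fail?*

## 3 General Regret Bounds

### 3.1 The Leaf Exponent

Let $\gamma=\gamma(\alpha)$ be the root in $(0,1)$ of

$$p\left(\alpha^{2-\gamma}+(1-\alpha)^{2-\gamma}\right)+(1-p)\,2^{\gamma}=1. \tag{1}$$

The left side increases in $\gamma$, is below 1 at $\gamma=0$, and is above 1 at $\gamma=1$. So the root is unique and continuous in $\alpha$. By Jensen's inequality, the bracket lies between $2^{\gamma-1}$ and $(\alpha^2+(1-\alpha)^2)^{1-\gamma}\le2^\gamma(\alpha^2+(1-\alpha)^2)$. Hence

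$$\frac{2p\alpha(1-\alpha)}{\ln2}\ \le\ \gamma\ \le\ -\log_2(1-p/2)\ <\ p . \tag{2}$$

**Lemma 1 (Leaf length).** *For every splitting rule and $2\le t\le T$, each side of the leaf containing $X_t$ has expected length at most $T^{o(1)}t^{-\gamma(u-r)}$.*

The analysis in [1] uses the exponent $A/2$ at this point. That exponent comes from a bound at a fixed context, which may fall on the unfavorable side of every cut. A random context enters each child with probability proportional to its volume, and (1) accounts for this. By (2), $\gamma/(A/2)\ge4(1-\alpha)^2\log_2(1/\alpha)$, which exceeds $5.9$ throughout the range $\alpha\le0.2$ of [1].

### 3.2 Upper and Lower Bounds

**Theorem 1 (Upper bound).** *For any $K$ and any tuning with $b_t=1+\sqrt{m_t}$,*

$$W_2(T,\tau)\le T^{1-\min\{r,\ \gamma(u-r),\ \nu/2\}+o(1)} .$$

*Without clipping, the same bound holds for $W_3(T,\tau)$ after adding $\nu-r$ to the minimum.*

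**Theorem 2 (Lower bound).** *For $K=2$, any $q\in[2,\infty]$ and any tuning,*

$$W_q(T,\tau)\ge T^{1-\min\{r,\ \gamma(u-r),\ (1-1/q)(1-u)\}-o(1)} .$$

*This remains true when only honest rules that are symmetric in the samples are allowed.*

The three terms are the costs of exploration, large leaves and small leaves. When $\beta=1$ we have $1-u=\nu$. For $q=2$ and the stated clipping, the two theorems then agree at every exploration rate and leaf size.

**Corollary 1 (Optimal exponent).** *We have*

$$\rho_2^*=\frac{\gamma}{1+3\gamma},\qquad \frac{\gamma}{1+3\gamma}\le\rho_3^*\le\frac{\gamma}{1+5\gamma/2},\qquad \frac{\gamma}{1+3\gamma}\le\rho_\infty^*\le\frac{\gamma}{1+2\gamma}.$$

*The tuning $\beta=1$, $r=\gamma/(1+3\gamma)$, $\nu=2r$ has regret at most $T^{1-r+o(1)}$. It needs no clipping when $q\ge3$.*

Since $\gamma<1/d$, all three ceilings are below the minimax saving $1/(d+2)$ for Lipschitz contextual bandits [10]. Thus no tuning makes these hypotheses sufficient for the minimax rate, even with bounded rewards.

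The next two sections give the constructions behind Theorem 2. All proofs are in Appendix A.

## 4 Case Study I: Large Leaves

For $\theta\in(\alpha,1/2]$, define the following honest, symmetric rule.

**Rule $\mathcal R_\theta$.**

1. Stop if some coordinate has no admissible cut.
2. Draw coordinate 1 with probability $p$, and each other coordinate with probability $(1-p)/(d-1)\ge p$.
3. The *prescribed* cut is at relative position $1-\theta$ for coordinate 1, and at the midpoint for the others. Use it if it is admissible. Otherwise use any admissible cut of that coordinate, chosen symmetrically from the contexts and actions.

The prescribed cuts of coordinate 1 generate nested intervals. We call those produced by $j$ cuts *level-$j$ intervals*. Put

$$L\triangleq\ln T,\qquad v_t\triangleq L^3t^{-(u-r)}.$$

With high probability, exploration alone makes the prescribed cuts admissible in all boxes of volume at least $v_t$.

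**Lemma 2 (Lock-in).** *Fix $\eta>0$. Let $\mathcal J$ be a set of level-$j$ intervals of common length $\ell$. Let $k$ satisfy $\ell2^{-k}<v_T$ and $j+k=O(L)$, and put*

$$P=\binom{j+k}{j}p^j(1-p)^k .$$

*In each interval of $\mathcal J$ choose a subinterval, called a bump, of length at most $T^{-\eta}\ell$. Let $Z$ be the set of contexts whose first coordinate lies in a bump. Let $D\in(0,1]$ and $h=DP/8$.*

*Suppose that action 1 always pays 0, while action 2 pays at most $h$ on $Z$ and at most $-D$ elsewhere. If Fst starts with $\mathcal R_\theta$, then with probability $1-o(1)$, action 1 is greedy at every context in every round $t\le T$ until the rule is changed.*

A fraction of order $P$ of the trees have leaves that mostly miss the bumps. Although $P$ may be polynomially small, these trees decide the sign of the average. Action 2 then receives only forced samples, so the same thing happens in the next round. Optimizing over $\mathcal J$ produces equation (1) again.

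**Theorem 3 (Cost of large leaves).** *For every tuning and $T$, some rule $\mathcal R_\theta$ and some noiseless two-action instance have $R(T)\ge T^{1-\gamma(u-r)-o(1)}$.*

## 5 Case Study II: Small Leaves

A variance calculation for independent data does not give a regret lower bound here. An overestimated action is played more often, which changes both its samples and the leaves. The construction has to control this feedback.

We let action 2 suffer rare large losses. In the first half of the horizon, Lemma 2 makes Fst fill the space with samples of action 1. The rule then switches to midpoint cuts, and action 2 becomes greedy on most of a thin slab. Both actions are now plentiful there, so leaves shrink as fast as new samples arrive. Each loss affects only a small neighborhood, and the greedy action stays wrong on most of the slab.

**Theorem 4 (Cost of small leaves).** *For every tuning, $q\in[2,\infty]$ and $T$, some honest symmetric rule and some two-action instance in $\mathcal P_q$ have $R(T)\ge T^{1-(1-1/q)(1-u)-o(1)}$.*

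The conditions of [1] also include positive variances and Lipschitz second moments. Both constructions meet them after adding independent centered noise bounded by $h/4$ to each reward. The inequalities that determine the greedy action have enough margin for this.

## 6 Related Works

The regularity and random-split conditions come from Meinshausen [3] and Wager and Athey [2], who proved the pointwise bias exponent $A/2$. Zhang, Ji and Bradic [5] obtained integrated squared-error bounds with diameter exponent $A$, at $p=1/d$, for forests that balance their splitting directions. Klusowski [4] gave a sharp analysis of centered forests. His exponent $-\log_2(1-1/(2d))$ is the root of (1) at $\alpha=1/2$ and $p=1/d$. Cattaneo, Klusowski and Yu [7] proved lower bounds for causal trees, driven by the very unbalanced cuts that $\alpha$-regularity excludes. These works treat independent data.

Forests were used for bandits by Féraud et al. [12] and Dimakopoulou et al. [13]. The closest work is [1], whose proof applies i.i.d. forest theory to the shuffled online data. We do not use that step, since actions depend on earlier rewards. We know of no earlier regret lower bound specific to this class of forests, and no sharper upper bound. Nonparametric $\epsilon$-greedy methods go back to Yang and Zhu [8], and the balance of exploration, bias and noise appears for kernels in Qian and Yang [9]. Adaptive binning [10] and nearest neighbors [11] attain the minimax exponent with other forms of exploration.

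Several tools below are borrowed. Controlling all large leaves at once follows Wager and Walther [6]. Truncation and rare-outlier distributions are standard for heavy-tailed bandits [14]. The supermartingale in Lemma 1 and the tilted walk in Theorem 3 are familiar devices from fragmentation theory [15].

## 7 Conclusions

The saving $\gamma/(1+3\gamma)$ is attainable for every balanced random-split forest, and under bounded variance no polynomial tuning guarantees more. Honesty and subsampling do not improve this worst-case exponent.

The lower bounds are minimax statements: the instance, and in Theorem 4 the rule, depend on the horizon. A particular rule may do better. The exact value of $\rho_q^*$ for $q>2$ remains open. So does the question of whether constant leaf sizes can attain $\rho_2^*$, since our upper bound uses growing leaves.

## Appendix A: Proofs

Throughout, $T$ is large and $|Q|$ denotes volume. The constants $c,C>0$ may depend on the fixed parameters, but not on $T$, the rule or the instance.

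### A.1 Counting Samples in Boxes

**Lemma 3.** *Take at most $T$ independent uniform points, and keep the $i$-th independently with probability $e_i$. Let $\lambda=\sum_i e_i$ and fix a measurable set $G$. With probability at least $1-e^{-L^2}$, for every box $Q$ the number $N$ of kept points in $Q\cap G$ satisfies*

$$\big|N-\lambda|Q\cap G|\big|\le C\big(L\sqrt{\lambda|Q\cap G|}+L^2\big).$$

*In particular, $\frac12\lambda|Q\cap G|-CL^2\le N\le2\lambda|Q\cap G|+CL^2$.*

**Proof.** Apply Bernstein's inequality and a union bound to the at most $(T+1)^{2d}$ boxes with corners on the grid of mesh $1/T$. Rounding any other box inward or outward changes its expected count by at most $2d$. ∎

Call a subsample $S$ *regular* if this conclusion holds, with $G=[0,1]^d$, for all its rounds and also for its rounds forced to each action. Regularity depends only on the contexts and the forcing coins. A fixed $S$ is irregular with probability at most $(K+1)e^{-L^2}$. Markov's inequality gives:

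**(F1)** With probability $1-o(1)$, in every round $t\le T$ the fraction of irregular subsamples is at most $e^{-L^2/2}$.

Earlier rounds explore at rate at least $\epsilon_t$, and $\epsilon_ts_tv_t\ge cL^3m_t$. Lemma 3 therefore also gives:

**(F2)** Let $S$ be regular and $|Q|\ge v_t$. For fixed $\theta\in(\alpha,1/2]$, every cut of $Q$ at a relative position in $[\theta,1-\theta]$ is admissible. For fixed $\theta<\alpha$, every admissible cut of $Q$ has relative position in $[\theta,1-\theta]$.

In particular, every leaf of a regular subsample has volume below $v_t$.

### A.2 The Upper Bound (Lemma 1 and Theorem 1)

**Proof of Lemma 1.** Fix $\theta\in(0,\alpha)$ and write $\gamma'=\gamma(\theta)$. Condition on the data and a regular $S$. Follow the nodes $Q$ containing $X_t$ until the volume first falls below $v_t$. Let $\ell_i(Q)$ be the $i$-th side length, and consider the process $\ell_i(Q)|Q|^{-\gamma'}$.

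Given the path so far, $X_t$ is uniform in $Q$ and independent of the next cut. By (F2), that cut has relative position $z\in[\theta,1-\theta]$.

- If it is along coordinate $i$, the process is multiplied in expectation by $z^{2-\gamma'}+(1-z)^{2-\gamma'}\le\theta^{2-\gamma'}+(1-\theta)^{2-\gamma'}\le1$.
- Otherwise, the factor is $z^{1-\gamma'}+(1-z)^{1-\gamma'}\le2^{\gamma'}$.

The first case has probability at least $p$. By (1), the process is a supermartingale started at 1. It stops after boundedly many steps at a node with $|Q|<v_t$, so $\mathbb E\,\ell_i(Q)\le v_t^{\gamma'}$. The leaf lies in this node. Irregular subsamples add at most $(K+1)e^{-L^2}$. Finally, let $\theta\uparrow\alpha$. ∎

**Proof of Theorem 1.** The regret of round $t$ is at most

$$2\epsilon_t+2\,\mathbb E\max_a|\hat\mu_a(X_t)-\mu_a(X_t)|.$$

By convexity it suffices to bound the error of one tree with a fixed $S$. If $v_t>1$, the round's regret is at most $2\le2v_t^\gamma$, so assume $v_t\le1$. Write $m=m_t$.

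**Step 1: clipped rewards.** Let $\bar Y_i(a)$ be the reward clipped at $1+\sqrt m$, and let $U_i(a)=|Y_i(a)-\bar Y_i(a)|$. Then $U_i(a)\le(|Y_i(a)-\mu_a(X_i)|-\sqrt m)_+$. For $q\in\{2,3\}$ this gives

$$\mathbb E[U_i(a)\mid X_i]\le m^{-(q-1)/2}. \tag{3}$$

The variable $\zeta_i=\bar Y_i(a)-\mathbb E[\bar Y_i(a)\mid X_i]$ has conditional variance at most 1, and $|\zeta_i|\le4\sqrt m$.

Condition on all contexts and put $\chi=1/(4\sqrt m)$. For a fixed box and action, sum $\zeta_i$ over the rounds of $S$ that fall in the box and play the action. Let $N$ count these rounds. Each action is chosen before its reward is seen, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\exp(\pm\chi\sum\zeta_i-\chi^2N)$ is a supermartingale in time.

Boxes cut out at most $(T+1)^{2d}$ subsets of the contexts. So, with probability at least $1-T^{-3}$, all boxes and actions satisfy $|\sum\zeta_i|\le\chi N+CL/\chi$. When $N\ge m$, the average of the $\zeta_i$ is thus at most $CL/\sqrt m$ in absolute value.

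On this event and for regular $S$, (3) bounds the error of the clipped tree by the leaf diameter plus $CL/\sqrt m$. Otherwise the error is at most $3\sqrt m$, which contributes $O(T^{-2})$. By Lemma 1, round $t$ has regret at most

$$T^{o(1)}\big(t^{-r}+t^{-\gamma(u-r)}+t^{-\nu/2}\big).$$

Summing over $t$ proves the first claim.

**Step 2: no clipping.** Step 1 applies to any past actions and any tree of Definition 1. It remains to add the leaf averages of the $U_i(a)$.

For regular $S$, the leaves partition the cube, have volume below $v_t$, and hold at least $m$ samples per action. The integral of these averages over $x$ is therefore at most $(v_t/m)\sum_{i\in S}\sum_aU_i(a)$. By (3) with $q=3$, its expectation is at most $Kv_ts_t/m^2\le CL^3t^{r-\nu}$.

For irregular $S$, use the bound $\sum_{i\in S}\sum_aU_i(a)$. Regularity does not depend on the rewards, so this contributes at most $CTe^{-L^2}$. ∎

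### A.3 Large Leaves (Lemma 2 and Theorem 3)

**Proof of Lemma 2.** Clipping at a level $b_t\ge1$ preserves the assumed inequalities on the rewards.

**Step 1: a good event.** With probability $1-o(1)$, the following three statements hold.

- (F1) holds.
- No context falls in $Z$ before round $T^{\eta/2}$. This uses $|Z|\le T^{-\eta}$.
- For every $t\le T$ and box $Q$, at most $C(t^{1-r}|Q\cap Z|+L^2)$ rounds before $t$ are forced to action 2 with a context in $Q\cap Z$. This is Lemma 3.

Work on this event. For $t\le T^{\eta/2}$, every tree predicts at most 0 for action 2, so action 1 is greedy everywhere. Now let $t>T^{\eta/2}$, and assume inductively that every earlier play of action 2 was forced.

**Step 2: light boxes.** Fix $x$. Apply the prescribed cuts to the i.i.d. coordinate draws along the path of $x$, and let $Q$ be the first box of volume below $v_t$. This box is independent of $S$. For regular $S$ it contains the leaf of $x$, by (F2).

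Call $Q$ *light* if $|Q\cap Z|\le T^{-\eta}|Q|$. If its first side has level at most $j$, that side is a union of level-$j$ intervals, so $Q$ is light. We claim that $Q$ is light with probability at least $P$.

- Suppose $x_1$ lies in no interval of $\mathcal J$. A first side of level above $j$ then misses all bumps, so $Q$ is always light.
- Suppose $x_1$ lies in an interval of $\mathcal J$. With probability $P$, exactly $j$ of the first $j+k$ draws select coordinate 1. The resulting box has volume $\ell2^{-k}<v_T\le v_t$. So $Q$ is this box or one of its ancestors, and is light.

**Step 3: the forest prediction.** Given a light $Q$, consider the number of action-2 samples of $S$ in $Q\cap Z$. Its mean over $S$ is at most

$$Ct^{\beta-1}\big(t^{1-r}T^{-\eta}v_t+L^2\big)\le Cm_t\big(L^3T^{-\eta}+L^2t^{u-1}\big)=o(m_t).$$

By Markov's inequality, it is at most $m_t/4$ for a fraction $1-o(1)$ of the subsamples.

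Since $P\ge T^{-C}$, irregular subsamples are negligible in comparison with $P$. So at least a fraction $P/2$ of the trees have a leaf in which three quarters or more of the action-2 samples lie outside $Z$. These trees predict at most $h-3D/4$, and all others predict at most $h$. Therefore

$$\hat\mu_2(x)\le h-3DP/8=-2h<0=\hat\mu_1(x).$$

This holds for every $x$, which completes the induction. ∎

**Proof of Theorem 3.** Fix $\theta\in(\alpha,1/2)$ and a small $\eta>0$. Write $\gamma'=\gamma(\theta)$.

**Step 1: choosing the intervals.** By (1), the numbers

$$\xi_1=p\theta^{2-\gamma'},\qquad \xi_2=p(1-\theta)^{2-\gamma'},\qquad \xi_3=(1-p)2^{\gamma'}$$

sum to 1. Start from 1, and repeatedly multiply by $\theta$, $1-\theta$ or $1/2$ with these probabilities. Stop when the product falls below $v_T$. This takes $O(L)$ steps, so the three step counts have $O(L^3)$ possible final values. Some final value $(i_1,i_2,k)$ therefore satisfies

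$$\frac{(i_1+i_2+k)!}{i_1!\,i_2!\,k!}\,\xi_1^{i_1}\xi_2^{i_2}\xi_3^{k}\ge cL^{-3}.$$

Put $j=i_1+i_2$ and $\ell=\theta^{i_1}(1-\theta)^{i_2}$, so that $\theta v_T\le\ell2^{-k}<v_T$. Let $\mathcal J$ consist of the $\binom j{i_1}$ level-$j$ intervals of length $\ell$. With $P$ as in Lemma 2,

$$|\mathcal J|\,\ell^2P=\frac{(i_1+i_2+k)!}{i_1!\,i_2!\,k!}\,\xi_1^{i_1}\xi_2^{i_2}\xi_3^{k}\,(\ell2^{-k})^{\gamma'}\ge cL^{-3}v_T^{\gamma'}. \tag{4}$$

**Step 2: the instance.** Center a bump of length $T^{-\eta}\ell$ in each interval of $\mathcal J$. Put $D=T^{-\eta}\ell/8$ and $h=DP/8$. Rewards are deterministic, with $\mu_1=0$. Let $\mu_2$ equal $-D$ off the bumps and $h$ on the middle half of each bump, and interpolate linearly in $x_1$. Its slope is at most 1.

By Lemma 2, in each round action 1 is greedy everywhere with probability $1-o(1)$. This event is determined by the past, so it is independent of that round's context and coin. The middle halves have total volume $|\mathcal J|T^{-\eta}\ell/2$. By (4),

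$$R(T)\ge cT\,|\mathcal J|\,T^{-\eta}\ell\,h\ge cT^{1-2\eta}L^{-3}v_T^{\gamma'} .$$

Let $\theta\downarrow\alpha$ and $\eta\downarrow0$. ∎

### A.4 Small Leaves (Theorem 4)

We use the strong maximal inequality [16]. Let $\mathcal Mf(x)$ be the supremum of the averages of $|f|$ over axis-parallel boxes containing $x$. Then $\|\mathcal Mf\|_2\le C_d\|f\|_2$.

**Step 1: parameters.** Fix $\theta\in(\alpha,1/2)$, and fix $\sigma>1$ with $(1-\theta)^\sigma>1/2$. For a small $\eta>0$, put

$$j_0=\lceil\eta\log_2T\rceil,\qquad w=2^{-j_0},\qquad j=\lfloor\sigma j_0\rfloor,\qquad k=\lfloor\log_2(1/v_T)\rfloor+1 .$$

Let $P$ be as in Lemma 2, and let $P'=\mathbb P[\mathrm{Bin}(k-1,p)<j_0]$. Since $p\le1/2$,

$$P\ge(pk/j)^j(1-p)^k,\qquad P'\le2(ek/j_0)^{j_0}(1-p)^k .$$

As $T\to\infty$ we have $k/j_0\to\omega\triangleq(u-r)/\eta$. Hence

$$\log_2(P/P')\ge j_0\big(\sigma\log_2(p\omega/\sigma)-\log_2(e\omega)-o(1)\big).$$

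Because $\sigma>1$, the bracket exceeds 4 once $\eta$ is small enough. For such $\eta$,

$$P'\le T^{-4\eta}P. \tag{5}$$

**Step 2: the instance and the rule.** Put

$$\varphi=T^{u-1-3\eta},\qquad M=\tfrac12\varphi^{-1/q},\qquad \delta=\tfrac12\varphi M,\qquad h=\delta P/8 .$$

Let $f(x)=h$ for $x_1\le w$ and $f(x)=-\delta$ for $x_1\ge2w$, with linear interpolation. This function is 1-Lipschitz because $\delta\le T^{-3\eta/2}$.

Each round is independently *marked* with probability $\varphi$. Action 1 pays 0. Action 2 pays $f(X_t)$ in unmarked rounds and $f(X_t)-M$ in marked rounds. For finite $q$, its $q$-th central absolute moment is at most $2\varphi M^q\le1$. For $q=\infty$ we have $M=1/2$. So the instance lies in $\mathcal P_q$.

On the slab $H=\{x:x_1<w\}$, action 2 has mean $h-2\delta\le-\delta$.

Use $\mathcal R_\theta$ through round $t_1=\lfloor T/2\rfloor$, and $\mathcal R_{1/2}$ afterwards. The interval $[0,2w]$ occupies a polynomially small fraction of the level-$j$ interval $[0,(1-\theta)^j]$. So Lemma 2 applies with this single bump and $D=\delta$. With probability $1-o(1)$, every unforced round up to $t_1$ plays action 1.

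**Step 3: generations and clean sets.** Put

$$n_g=T^{1-r+g\eta},\qquad V_g=2L^3T^{1-u}/n_g .$$

Generation 0 consists of the rounds with $0<t-t_1\le n_1$. Generation $g\ge1$ consists of those with $n_g<t-t_1\le n_{g+1}$. Only a bounded number of generations occur by time $T$, and each of them has $n_g\le T$.

Let $O_g$ contain the marked rounds that either lie in generations $0,\dots,g$ or were forced to action 2 by time $t_1$. It includes every loss observed by the end of generation $g$, and $\mathbb E|O_g|\le C\varphi n_gT^\eta$. Define

$$\mathrm{vol}(x,y)=\prod_{i=1}^d|x_i-y_i|,\qquad \Phi_g(x)=\sum_{i\in O_g}\frac1{\mathrm{vol}(x,X_i)} .$$

Fix $x$. With probability $1-O(1/T)$, no context is within $T^{-2}$ of $x$ in any coordinate. The integral of $1/\mathrm{vol}(x,\cdot)$ over the remaining region is at most $(4L)^d$. By Markov's inequality, with probability $1-o(1)$ uniformly in $x$,

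$$\Phi_g(x)\le\varphi n_gT^{2\eta}\quad\text{for all }g. \tag{6}$$

Let $H_{-1}=[0,1]^d$. Let $H_0$ be the set of $x\in H$ that satisfy (6) and $x_1\le(1-1/L)w$. For $g\ge0$, define

$$H_{g+1}=\{x\in H_g:\ \mathcal M\mathbf 1_{H\setminus H_g}(x)\le1/4\}.$$

By Fubini's theorem, $\mathbb E|H\setminus H_0|=o(|H|)$. The maximal inequality gives $|H\setminus H_{g+1}|\le C|H\setminus H_g|$. Since the number of generations is bounded, with probability $1-o(1)$ every $H_g$ has volume at least $w/2$.

We show by induction on $g$ that **throughout generation $g$, action 2 is greedy on $H_g$.**

**Step 4: sample counts.** For a round $t$ in generation $g$, put $\lambda_g=s_tn_g/T$. Then $\lambda_g\ge cT^{u-r}$ and

$$s_tV_g\ge\lambda_gV_g\ge cL^3m_t. \tag{7}$$

Condition on the marks, the forcing coins and the contexts of the marked rounds. This fixes all the sets $H_g$, while the other contexts remain independent and uniform.

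With probability $1-o(1)$, there are at least $T/4$ unmarked unforced rounds up to $t_1$, and at least $n_g/2$ in generation $g-1$ for each $g\ge1$. Apply Chernoff's bound for sampling without replacement to the numbers of these rounds in $S$. Then apply Lemma 3, with $G=[0,1]^d$ for the first group and $G=H_{g-1}$ for the second. For $g=0$, replace the second group by the rounds forced to action 2 and use regularity. None of these events refers to the greedy actions.

The first group plays action 1. By the induction hypothesis, the rounds of the second group with contexts in $H_{g-1}$ play action 2. Write $N_a(Q)$ for the number of action-$a$ samples of $S$ in $Q$. As in (F1), with probability $1-o(1)$, in every round all but a fraction $e^{-L^2/2}$ of the subsamples are regular and satisfy

$$N_1(Q)\ge cs_t|Q|-CL^2,\qquad N_2(Q)\ge c\lambda_g|Q\cap H_{g-1}|-CL^2 \tag{8}$$

for every box $Q$. Call these subsamples *good*.

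**Step 5: trees that enter the slab.** Fix $x\in H_g$ and a good $S$. Since $v_t\le2v_T$, (F2) shows that the first $k-1$ cuts on the path of $x$ are at midpoints. Suppose at least $j_0$ of them are along coordinate 1. This event has probability $1-P'$ and is independent of $S$. The path has then entered a box inside $H$.

Consider any box $Q$ with $x\in Q\subseteq H$ and $|Q|\ge V_g$. Each half of $Q$ meets $H_{g-1}$ in volume at least $|Q|/4$. By (7), (8) and regularity, the midpoint cut of $Q$ is admissible along every coordinate. So the leaf of $x$ lies in $H$ and has volume below $V_g$.

By (6), $\Phi_g(x)<1/V_g$. Thus $\mathrm{vol}(x,X_i)>V_g$ for every $i\in O_g$, and the leaf contains no observed loss. The tree predicts exactly $h$ for action 2.

**Step 6: the remaining trees.** Let $Q$ be any possible leaf containing $x$. Since $x_1\le(1-1/L)w$, we have $|Q\cap H|\ge w|Q|/L$. The set $Q\cap H$ is a box containing $x$, so at least three quarters of it lies in $H_{g-1}$. Combining (8) with $N_2(Q)\ge1$ gives

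$$N_2(Q)\ge c\lambda_gT^{-\eta}L^{-3}|Q| .$$

Every $X_i\in Q$ has $\mathrm{vol}(x,X_i)\le|Q|$. So the fraction of losses among the action-2 samples of the leaf is at most

$$\frac{CL^3T^\eta}{\lambda_g}\sum_{i\in O_g\cap S}\frac1{\mathrm{vol}(x,X_i)} .$$

This bound does not depend on the coordinate draws. By (6), its average over $S$ is at most $CL^3T^{3\eta}\varphi$. Each loss lowers a clipped reward by at most $M$, and $\varphi M=2\delta$. Together with Step 5,

$$\hat\mu_2(x)\ge h-CP'L^3T^{3\eta}\delta-(M+2)e^{-L^2/2}\ge\tfrac34h>0 .$$

The second inequality uses (5), $h=\delta P/8\ge T^{-C}$ and $M\le T^C$. This completes the induction.

**Step 7: regret.** In each round after $t_1$, with probability $1-o(1)$, action 2 is greedy on a subset of $H$ of volume at least $w/2$. The greedy set is determined by the past, so it is independent of that round's context and coin. Hence

$$R(T)\ge cTw\delta\ge cT^{1-\eta-(1-1/q)(1-u+3\eta)} .$$

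Let $\eta\downarrow0$. ∎

### A.5 The Optimal Exponent (Theorem 2 and Corollary 1)

**Proof of Theorem 2.** If the two actions always pay 1 and 0, forced rounds alone cost $\frac12\sum_{t\le T}\epsilon_t\ge\frac12T^{1-r}$. Theorems 3 and 4 give the other two terms. ∎

**Proof of Corollary 1.** Let $\rho$ be the minimum in Theorem 2. Then

$$1=r+(u-r)+(1-u)\ge\rho\Big(1+\frac1\gamma+\frac1{1-1/q}\Big).$$

Taking $q=2,3,\infty$ gives the three ceilings. For the stated tuning, $u-r=1-3r$ and

$$r=\gamma(u-r)=\nu/2=\nu-r .$$

Theorem 1 therefore gives regret at most $T^{1-r+o(1)}$, with clipping for $q=2$ and without it for $q\ge3$. ∎

## References

[1] L. Ye, Y. Lin, H. Xie and J. C. S. Lui. Combining offline causal inference and online bandit learning for data driven decision. arXiv:2001.05699, 2020.

[2] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.

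[3] N. Meinshausen. Quantile regression forests. *JMLR*, 2006.

[4] J. M. Klusowski. Sharp analysis of a simple model for random forests. *AISTATS*, 2021.

[5] Y. Zhang, W. Ji and J. Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.

[6] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

[7] M. D. Cattaneo, J. M. Klusowski and R. R. Yu. Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381, 2025.

[8] Y. Yang and D. Zhu. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics*, 2002.

[9] W. Qian and Y. Yang. Kernel estimation and model combination in a bandit problem with covariates. *JMLR*, 2016.

[10] V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 2013.

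[11] M. Y. Guan and H. Jiang. Nonparametric stochastic contextual bandits. *AAAI*, 2018.

[12] R. Féraud, R. Allesiardo, T. Urvoy and F. Clérot. Random forest for the contextual bandit problem. *AISTATS*, 2016.

[13] M. Dimakopoulou, Z. Zhou, S. Athey and G. Imbens. Estimation considerations in contextual bandits. arXiv:1711.07077, 2017.

[14] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

[15] J. Bertoin. *Random Fragmentation and Coagulation Processes*. Cambridge University Press, 2006.

[16] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fundamenta Mathematicae*, 1935.
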